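# Byzantine Thresholds for Federated Inference with Unsound Equivalence Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

Verified Plurality with Abstention (VPA) aggregates the outputs of partly Byzantine language models through a pairwise equivalence oracle. Its guarantees require that the oracle never match inequivalent outputs, and the case of a false-match rate $\epsilon>0$ was left open. We study this case for large pools, assuming that each output is compared with the correct honest outputs in independent trials. For a complete oracle and no verifier, we prove that the optimal tolerable ratio of untrusted outputs to correct honest outputs is exactly $\min_{m\in\mathbb N}\{m(1-\epsilon)+\epsilon/m\}$. With always-correct honest models, the classical $n/2$ threshold therefore survives if and only if $\epsilon\le 2/3$. A new aggregator attains the optimum in polynomial time for each fixed $\epsilon$, whereas VPA with a random representative has tolerance zero for every $\epsilon>0$. For oracles that are also incomplete, we determine the tolerance within a factor of three. For complete oracles with a verifier, we bound error and abstention beyond the threshold, and give an abstention lower bound for $\epsilon\ge1/2$.

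## 1 Introduction

An engineer who receives fifteen programs from fifteen models, some of them backdoored, can compare the programs in pairs with a differential tester. A counterexample proves that two programs differ. A run that finds nothing proves little, and an attacker will write programs whose bugs are hard to expose. How often may the comparison miss a difference before an honest majority stops being enough?

Robust federated inference was formalised for classifiers by Dhasade et al. (2026). Anonymous (2026) extended it to generation with VPA, which returns a member of the largest verified connected component of the agreement graph, provided that component is large enough. That analysis assumes a sound oracle. Its authors observe that their practical oracles are only approximately sound, and leave the false-match rate $\epsilon$ to future work. The difficulty is that one false match can merge two components.

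Neighbouring results do not answer the question. In corruption detection, truthful nodes report exactly (Alon et al., 2020; Jin et al., 2019), or with noise that repetition removes (Alweiss, 2019). Repeating a deterministic comparison gains nothing. The correct outputs resemble an $(\alpha,\beta)$-cluster (Mishra et al., 2007), and related communities can be enumerated (Balcan et al., 2013). A list of clusters, however, does not say which one is correct.

Our starting point is that the aggregator need not identify the correct cluster. It only needs an output that belongs to *every* plausible cluster. Questions of this kind are classical in graph theory. Maximum cliques on more than half the vertices share a vertex (Hajnal, 1965). By a result of Bollobás and Erdős, maximal cliques share a vertex when each omits at most about $2\sqrt n$ vertices (see Erdős et al., 1992). We extend the latter statement to clusters with quantitative separation and internal errors, and show that it governs robust aggregation.

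Under the assumptions of Section 2.3, our contributions are the following.

- We determine the exact verifier-free tolerance for complete oracles, with an efficient aggregator and a lower bound against all aggregators (Theorem 2.6).
- For completeness $c<1$, we determine the tolerance within a factor of three. For $c\ge5/6$, we show that the majority threshold survives exactly when $\epsilon+2(1-c)\le2/3$ (Theorem 2.8).
- For complete oracles with a verifier, we bound error and abstention at any constant Byzantine fraction. For $\epsilon\ge1/2$, we lower-bound the abstention needed to make the error vanish (Theorem 2.10).

## 2 Proposed Approach

### 2.1 Problem Statement

Fix a query with correct semantic class $[Y^\star]$. The models return $Y_1,\dots,Y_n$. An unknown set of $f$ models is Byzantine, and the other $h=n-f$ are honest, with competence $p$.

An aggregator sees the outputs, the verdicts of a symmetric and reflexive oracle $\mathrm E$, and possibly those of a verifier $\mathrm V$. It does not know the semantic relation. It may be randomised, and it returns an answer or $\perp$. Two outputs *agree* if $\mathrm E=1$ and *conflict* otherwise. We identify outputs with their indices, and call a set of pairwise agreeing outputs a clique.

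**Definition 2.1 (Load and Tolerance).** The *load* is $(n-ph)/(ph)$, which equals $f/h$ when $p=1$. Given $r$, let $\delta_{\mathcal E}$ and $\delta_\perp$ be the worst-case error and abstention probabilities over scenarios of load at most $r$ that satisfy the assumptions below. The *tolerance* $\varphi^\star(c,\epsilon)$ is the supremum of the $r$ for which some aggregators without a verifier achieve $\delta_{\mathcal E}+\delta_\perp\to0$ as $n\to\infty$.

For $p=1$, tolerance $1$ is the threshold $f<n/2$.

### 2.2 Verified Intersection with Abstention

Our aggregator, Verified Intersection with Abstention (VIA), has a support threshold $\tau$ and a separation threshold $d>0$.

**Definition 2.2 (Candidate).** A *candidate* in a set $U$ of outputs is a clique $C\subseteq U$ with $|C|\ge\tau$ such that each output in $U\setminus C$ conflicts with at least $d$ members of $C$.

> **Algorithm 1: VIA**
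>
> 1. Let $U$ be the outputs accepted by $\mathrm V$, or all outputs if there is no verifier.
> 2. For each $S\subseteq U$ with $|S|\le s:=\lfloor (n-\tau)/d\rfloor$:
>    - let $U_S$ be the members of $U$ that conflict with no member of $S$;
>    - let $C_S$ be the members of $U$ with fewer than $d$ conflicts in $U_S$;
>    - keep $C_S$ if it is a candidate.
> 3. If some set was kept and the kept sets have a common member, return that member. Otherwise return $\perp$.

Step 2 follows the guess-and-purify scheme of Balcan et al. (2013). It finds every candidate (Lemma 6.3) in time $O(n^{s+2})$.

### 2.3 Theoretical Analysis

**Assumption 2.3 (Honest Models).** Honest outputs are independent, and each is correct with probability at least $p$. We write $\mathcal H^\star$ for the set of honest models whose output is correct.

**Assumption 2.4 (Imperfect Oracle).** Let $0\le\epsilon<c\le1$. For each $j\in[n]$, conditionally on $\mathcal H^\star$ and $Y_j$, the verdicts $\mathrm E(Y_j,Y_i)$ for $i\in\mathcal H^\star\setminus\{j\}$ are independent. Each equals $1$ with probability at least $c$ if $Y_j$ is correct, and at most $\epsilon$ if $Y_j$ is wrong. When $c=1$, the oracle is *complete*: all equivalent outputs agree.

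This weakens the assumption of Anonymous (2026), which has $\epsilon=0$ and independence across all pairs. The weaker form covers deterministic oracles, where the randomness comes from honest sampling. The adversary may then know the query, the oracle and the honest models' distributions, though not their samples.

**Assumption 2.5 (Verifier).** When present, $\mathrm V$ gives equivalent outputs the same verdict, using randomness independent of the outputs and of $\mathrm E$. Its false-accept and false-reject rates are at most $\alpha$ and $\beta$.

Given $r>0$ and a slack $0<\xi<(c-\epsilon)/2$, set

$$\tau=\Big\lceil\frac{(1-\xi)n}{1+r}\Big\rceil,\quad \ell=\frac{n-\tau}{\tau}\le\frac{r+\xi}{1-\xi},\quad a=1-\epsilon-\xi,\quad b=1-c+\xi,\quad d=a\tau. \tag{1}$$

Let $\omega=e^{-\xi^2n/(2+2r)}+ne^{-2\xi^2\tau}$, which is exponentially small in $n$. Finally, define

$$\varphi(\epsilon)=\min_{m\in\{1,2,\dots\}}\Big\{m(1-\epsilon)+\frac{\epsilon}{m}\Big\}. \tag{2}$$

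**Theorem 2.6 (Exact Tolerance).** *Let Assumptions 2.3 and 2.4 hold with $c=1$, and suppose there is no verifier. Then $\varphi^\star(1,\epsilon)=\varphi(\epsilon)$. More precisely:*

1. *If $r<\varphi(\epsilon)$ and $\xi$ is small enough, VIA has $\delta_{\mathcal E},\delta_\perp\le\omega$. It runs in polynomial time for fixed $\epsilon$, and in time $O(n^4)$ if $\epsilon\le2/3$.*
2. *If $r>\varphi(\epsilon)$ and $m$ attains the minimum in (2), every aggregator has*
$$\delta_\perp+(m+1)\,\delta_{\mathcal E}\ge1-e^{-\Omega(n)}.$$

**Corollary 2.7 (Two-Thirds Threshold).** *In this setting, the tolerance is $1$ if and only if $\epsilon\le2/3$. Moreover,*
$$2\sqrt{\epsilon(1-\epsilon)}\le\varphi(\epsilon)\le2\sqrt{1-\epsilon}.$$

**Theorem 2.8 (Two-Sided Errors).** *Let Assumptions 2.3 and 2.4 hold, and let $\psi>0$ solve $\psi(1-c+\psi)=c-\epsilon$.*

1. *The tolerance satisfies*
$$\psi\le\varphi^\star(c,\epsilon)\le\min\Big\{\Big\lfloor\frac{1-\epsilon}{c-\epsilon}\Big\rfloor^{-1},\ \varphi(\epsilon/c)\Big\}\le3\psi .$$
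*Every load below $\psi$ can be tolerated in time $O(n^2)$.*
2. *If $\epsilon+2(1-c)\le2/3$, then $\varphi^\star(c,\epsilon)=1$. For $c\ge5/6$ the converse also holds.*

*Remark 2.9.* The two kinds of oracle error have different costs. A sound oracle that confirms an equivalence with probability $1/k$, for an integer $k$, has tolerance exactly $1/k$. A complete oracle that exposes a difference with probability $1/k$ has tolerance asymptotic to $2/\sqrt k$.

**Theorem 2.10 (With a Verifier).** *Let Assumptions 2.3–2.5 hold with $c=1$.*

1. *For every $r>0$, VIA satisfies*
$$\delta_{\mathcal E}\le\omega+\min\{\beta,\alpha\ell\},\qquad \delta_\perp\le\omega+\beta+\frac{\alpha\ell}{\min\{1,\,2(1-\epsilon-\xi)\}}.$$
2. *Let $\epsilon\ge1/2$, $r>1$ and $L=\big\lceil\frac{r-1}{2(1-\epsilon)}\big\rceil$. Even if $\beta=0$ and verdicts on distinct classes are independent, every aggregator has*
$$\delta_\perp+2L\,\delta_{\mathcal E}\ge1-(1-\alpha)^L-e^{-\Omega(n)}.$$

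For $p=1$ and $\epsilon\le1/2$, part 1 recovers the sound-oracle abstention bound $\beta+\alpha\lfloor f/h\rfloor$ of Anonymous (2026), up to rounding and the slack. For larger $\epsilon$, the second term grows by a factor $1/(2(1-\epsilon))$. Part 2 shows that aggregators with vanishing error must pay this factor, asymptotically as $r\to\infty$ with $\alpha r\to0$.

The theorems are proved in Appendix 6.1, and the supporting lemmas in Appendix 6.2.

## 3 Evaluation on Explicit Attacks

This section takes $p=c=1$ and no verifier.

### 3.1 An Attack on Every Aggregator

Split fifteen outputs into groups $X_0,X_1,X_2$ of size three and $Z_0,Z_1,Z_2$ of size two. Let $X_i$ conflict with $Z_i$, and let all other pairs agree.

For each $i$, the group $Z_i$ and the two groups $X_j$ with $j\ne i$ form a clique of eight outputs. Each of the other seven outputs conflicts with at least two of them. Any of these three cliques could thus be an honest majority, with each wrong output falsely matching at most $3/4$ of it. No output lies in all three, so every answer is wrong in one of the three cases. Theorem 2.6(2) generalises this example.

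The example is tight. If each wrong output conflicts with three of the eight honest ones, Lemma 6.2 shows that VIA with $\tau=8$ and $d=3$ always answers correctly.

### 3.2 Attacks on Connected Components

VPA leaves the choice of a component's representative unspecified. We consider two natural choices, for any $\epsilon>0$.

**A uniformly random member.** Let all Byzantine models submit one wrong output that agrees with each honest output independently with probability $\epsilon$. The graph is connected with probability $1-(1-\epsilon)^h$. The error is then $f/n-o(1)$ for every support threshold, so the tolerance is zero.

**The member with the most agreements.** Let the Byzantine outputs be wrong and agree with one another. Let one of them agree with each honest output independently with probability $\epsilon$, and the rest with none. That output has $f+\epsilon h-o(n)$ agreements with high probability, against at most $h+1$ for an honest output. The tolerance is therefore at most $1-\epsilon$.

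| $\epsilon$ | Random member | Most agreements | VIA (optimal) |
|---|---|---|---|
| $1/2$ | $0$ | $\le1/3$ | $1/2$ |
| $2/3$ | $0$ | $\le1/4$ | $1/2$ |
| $3/4$ | $0$ | $\le1/5$ | $7/15$ |
| $9/10$ | $0$ | $\le1/11$ | $3/8$ |

*Table 1: Threshold on the Byzantine fraction $f/n$ as $n\to\infty$.*

## 4 Discussion

**Treatment of timeouts.** Anonymous (2026) counts an inconclusive symbolic comparison as disagreement, which favours soundness. Counting it as agreement gives a complete oracle, provided that reported counterexamples are genuine. When proofs and refutations are equally rare, Remark 2.9 favours the second convention, used with VIA.

**Limitations.** Assumption 2.4 suits oracles whose mistakes depend on the pair being compared. It excludes a wrong program that matches every correct one, as happens when a fixed test suite misses its bug. Against an adversary who sees the honest samples, our guarantees hold only as long as the event in Lemma 6.1 does. Our lower bounds exploit dependence between the comparisons of different outputs, and do not apply when all verdicts are mutually independent.

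For $c<1$, the exact tolerance remains open in general, and our aggregator for Theorem 2.8(2) uses exhaustive search. We also place no bound on how often honest errors coincide. Such a bound could raise the tolerance when $p<1$.

## 5 Conclusion

Robust federated inference does not require a sound equivalence oracle. Under Assumptions 2.3 and 2.4, a complete oracle can miss two thirds of the differences between wrong and correct honest outputs without lowering the asymptotic Byzantine threshold. Beyond that point the threshold follows (2), and intersecting all candidates attains it.

## 6 Appendix

Write $\eta=1-\epsilon$, $\zeta=1-c$ and $\Delta=c-\epsilon=\eta-\zeta$. Let $C^\star$ be the set of all correct outputs. The proofs use two notions.

**Explanations.** An *$(a,b)$-explanation* in $U$ is a pair $H\subseteq C\subseteq U$ with $|H|\ge\tau$ such that

- each member of $C$ has at most $b\tau$ conflicts in $H$, and
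- each member of $U\setminus C$ has at least $a\tau$ conflicts in $H$.

Let $\mathcal G$ be the event that $(H,C^\star)$ is an explanation in $[n]$, with the parameters (1), for some $H$ of size exactly $\tau$. Lemma 6.1 gives $\mathbb P(\mathcal G)\ge1-\omega$.

**Templates.** A *template* is a finite set of types with masses $w_t>0$ and symmetric agreement rates $\theta(t,t')\in[0,1]$, where $\theta(t,t)>0$. Unspecified rates equal $1$. The total mass is $M$. A set $C$ of types is *plausible* if its mass $w(C)$ is at least $1$ and

$$\frac1{w(C)}\sum_{t'\in C}\theta(t,t')\,w_{t'}\quad\begin{cases}\ge c&\text{for }t\in C,\\ \le\epsilon&\text{for }t\notin C.\end{cases}$$

By Lemma 6.4, plausible sets with empty intersection imply $\varphi^\star\le M-1$. Two types of mass $1$ with mutual rate $0$ give $\varphi^\star\le1$.

### 6.1 Theoretical Analysis

**Proof of Theorem 2.6.** (1) The function $\varphi$ is continuous on $[0,1)$, being locally a minimum of finitely many affine functions. Hence $\ell<\varphi(\epsilon+\xi)$ for small $\xi$.

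On $\mathcal G$, completeness makes $C^\star$ a candidate. Each candidate $C$ gives an $(a,0)$-explanation $(C,C)$. If the candidates had no common member, Lemma 6.2 would give $n\ge(1+\varphi(\epsilon+\xi))\tau$, contradicting $n=(1+\ell)\tau$. By Lemma 6.3, VIA returns a common member, and this lies in $C^\star$.

The exponent $s=\lfloor\ell/a\rfloor$ is bounded for fixed $\epsilon$. If $\epsilon\le2/3$, then $r/\eta<3$, so $s\le2$ for small $\xi$.

(2) If $m=1$, apply Lemma 6.4 to the two-type template. Suppose $m\ge2$. Comparing $m$ with $m-1$ in (2) gives

$$\eta\le\frac{\epsilon}{m(m-1)}\le\frac\epsilon m.$$

Take types $X_0,\dots,X_m$ of mass $\epsilon/m$ and $Z_0,\dots,Z_m$ of mass $\eta$, with $\theta(X_i,Z_i)=0$ for each $i$. Put

$$C_i=\{Z_i\}\cup\{X_j:j\ne i\}. \tag{3}$$

This set has mass $1$ and no internal conflicts. Outside it, $X_i$ conflicts with mass $\eta$ of $C_i$, and each $Z_j$ with $j\neq i$ conflicts with mass $\epsilon/m\ge\eta$. So $C_0,\dots,C_m$ are plausible. They have empty intersection, and

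$$M=(m+1)(\epsilon/m+\eta)=1+\varphi(\epsilon)<1+r.$$

Lemma 6.4 gives the claim. □

**Proof of Corollary 2.7.** We have

$$m\eta+\frac\epsilon m-1=(m-1)\Big(1-\frac{m+1}{m}\,\epsilon\Big),$$

which is nonnegative for all $m$ exactly when $\epsilon\le2/3$. The lower estimate is the AM–GM inequality. For the upper estimate, take $m=\lceil\eta^{-1/2}\rceil$. Then

$$m\eta+\frac\epsilon m-2\sqrt\eta=\frac{(m\sqrt\eta-1)^2-\eta}{m}\le0.\qquad\square$$

**Proof of Theorem 2.8(1).** *Aggregator.* Let $D$ be the set of outputs with at most $(b+\ell)\tau$ conflicts in total. This is the high-degree rule for vertex cover (Buss & Goldsmith, 1993). Return an output with the fewest conflicts in $D$.

On $\mathcal G$, exactly $\ell\tau$ outputs lie outside $H$, so $H\subseteq D$. There are at most $\ell\tau\cdot(b+\ell)\tau$ conflicts between $H$ and $D\setminus H$. By averaging, some member of $H$ has at most $(b+\ell(b+\ell))\tau$ conflicts in $D$. Every wrong output has at least $a\tau$. The answer is therefore correct if $\ell(b+\ell)<a-b$, which holds for $r<\psi$ and small $\xi$.

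*Attacks.* Let $m=\lfloor\eta/\Delta\rfloor$. Take $m+1$ types of mass $1/m$, with rate $\epsilon$ between distinct types. Any $m$ of them form a plausible set, since the average rate is $\epsilon+\eta/m\ge c$ for a member and $\epsilon$ for the remaining type. These sets have empty intersection, so $\varphi^\star\le1/m$.

Next, take the template of Theorem 2.6(2) for false-match rate $\epsilon/c$ and multiply all rates by $c$. Its plausible sets become plausible for $(c,\epsilon)$, so $\varphi^\star\le\varphi(\epsilon/c)$.

*The factor three.* Both upper bounds are at most $1$, so assume $\psi<1/3$. If $\psi\le2\zeta$, then $m\ge\eta/\Delta-1=\zeta/\Delta$, and

$$1/m\le\Delta/\zeta=\psi(1+\psi/\zeta)\le3\psi.$$

Otherwise $\zeta<\psi/2<1/6$, so $\Delta\le\frac32\psi^2$ and $c>5/6$. Corollary 2.7 then gives

$$\varphi(\epsilon/c)\le2\sqrt{\Delta/c}\le2\sqrt{9/5}\,\psi<3\psi.\qquad\square$$

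**Proof of Theorem 2.8(2).** *Sufficiency.* Raising $\epsilon$ only weakens Assumption 2.4, so assume $\epsilon+2\zeta=2/3$. Then $(\eta,\zeta)$ lies on the segment from $(1/3,0)$ to $(1,1/3)$.

Fix $r<1$. The aggregator lists all $(a,b)$-explanations $(H,C)$ in $[n]$ and returns a common member of the sets $C$, abstaining if there is none. On $\mathcal G$, any such member is correct. Suppose that $\mathcal G$ holds and there is no such member. Lemma 6.2 then gives an $m$ for which $n/\tau\ge T(a,b)$, with $T$ as in (4). Choose $(A,B)$ as follows, where $\lambda=3/(m+2)$.

| $m$ | $(A,B)$ | $T(1/3,0)$ | $T(1,1/3)$ |
|---|---|---|---|
| $1$ | $(1,0)$ | $2$ | $2$ |
| $2$ | $(1,\frac12)$ | $2$ | $2$ |
| $3$ | $(1,\frac12)$ | $\frac{20}9$ | $2$ |
| $\ge4$ | $(2\lambda-\lambda^2,\lambda^2)$ | $\frac{2(m+1)}{3m}+\frac{(m+1)(2m+1)}{(m+2)^2}$ | $\frac{3(m+1)^2}{(m+2)^2}$ |

These choices are admissible because $(k-1)(k-2)\ge0$ and $(1-\lambda k)^2\ge0$ for integers $k$.

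Both values in the last row equal $25/12$ at $m=4$. For $m\ge5$, the two summands of the first value exceed $2/3$ and $4/3$ respectively, and the second value increases with $m$. So $T\ge2$ at both ends of the segment. Since $T$ is affine, $T(\eta,\zeta)\ge2$.

In every row, $(m+1)A\le6$ and $m(m+1)B\le9$. Therefore $T(a,b)=T(\eta-\xi,\zeta+\xi)\ge2-15\xi$. For small $\xi$, this contradicts $n/\tau\le(1+r)/(1-\xi)$.

*Necessity.* Let $\zeta\le1/6$ and $\epsilon+2\zeta>2/3$. Choose $\epsilon'\le\epsilon$ with $2/3<\epsilon'+2\zeta<1$. Then $\epsilon'>1/3\ge2\zeta$. Set $x=\epsilon'/2+\zeta$ and $z=1-2x$, so that $1/3<x\le\epsilon'$ and $z>0$.

Take types $X_0,X_1,X_2$ of mass $x$ and $Z_0,Z_1,Z_2$ of mass $z$. For $i\ne j$, let

$$\theta(X_i,Z_i)=\theta(Z_i,Z_j)=0,\qquad\theta(X_i,X_j)=1-\zeta/x.$$

The set $C_i$ of (3) has mass $1$. Its members $Z_i$ and $X_j$ conflict with masses $0$ and $\zeta$ of it. The outsider $X_i$ conflicts with mass $2\zeta+z=1-\epsilon'$. Each outsider $Z_j$ conflicts with mass $x+z=1-x\ge1-\epsilon'$. So $C_0,C_1,C_2$ are plausible with empty intersection, and $\varphi^\star\le M-1=2-3x<1$. □

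**Proof of Theorem 2.10.** (1) Condition on the outputs and on $\mathrm E$, and suppose $\mathcal G$ holds. There are at most $\ell\tau$ wrong outputs. The number $W$ of accepted wrong outputs therefore has mean at most $\alpha\ell\tau$.

If $\mathrm V$ accepts the correct class, $C^\star$ is a candidate and VIA cannot err. An error thus requires both a false rejection and a candidate made of wrong outputs, which forces $W\ge\tau$. Markov's inequality gives the error bound.

Now suppose the correct class is accepted and VIA abstains. Then every output is missing from some candidate. Take $v\in C^\star$ and a candidate $C$ that omits $v$. At least $d$ members of $C$ conflict with $v$, and these are wrong. There are two cases.

- If $C\cap C^\star=\emptyset$, then $W\ge\tau$.
- Otherwise take $v'\in C\cap C^\star$. Some candidate omits $v'$, so at least $d$ accepted outputs conflict with $v'$. They are wrong and lie outside the clique $C$. Hence $W\ge2d$.

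Markov's inequality at $\min\{\tau,2d\}$ gives the abstention bound.

(2) Take types $X_0,X_1$ of mass $\epsilon$, and types $Z_0^l,Z_1^l$ of mass $\eta$ for each $l\in[L]$. Set $\theta(X_j,Z_j^l)=0$, and give rate $0$ to any two $Z$-types with different superscripts. The total mass is $2+2(L-1)\eta<1+r$. Consider the following hypotheses.

- **Base hypothesis.** The correct set is $\{X_0,X_1\}$, of mass $2\epsilon\ge1$. The wrong classes are $Z^l=\{Z_0^l,Z_1^l\}$. Each wrong type agrees with a fraction $1/2\le\epsilon$ of the correct set.
- **Hypothesis $(l,j)$.** The correct set is $\{X_{1-j},Z_j^l\}$, of mass $1$. The wrong classes are $\{X_j,Z_{1-j}^l\}$ and the $Z^{l'}$ with $l'\ne l$. Each wrong type agrees with at most one of the two correct types, hence with mass at most $\epsilon$.

All these correct sets are plausible, and all classes are cliques. Let $\mathrm V$ accept the correct class, and accept each wrong class independently with probability $\alpha$.

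For nonempty $J\subseteq[L]$, let $F_J$ be the event that $\mathrm V$ accepts exactly $X_0$, $X_1$ and the $Z^l$ with $l\in J$. Put $l=\min J$. The event $F_J$ has probability $\alpha^{|J|}(1-\alpha)^{L-|J|}$ under the base hypothesis, under $(l,0)$ and under $(l,1)$.

Use the sampling experiment of Lemma 6.4. Given $F_J$, the aggregator's view has the same law under these three hypotheses. The correct sets of $(l,0)$ and $(l,1)$ are disjoint, so any answer is wrong under one of them. Summing over $J$ gives

$$1-(1-\alpha)^L\le\mathbb P_{\rm base}(\perp)+\sum_{l,j}\mathbb P_{(l,j)}(\text{error})\le\delta_\perp+2L\,\delta_{\mathcal E}+e^{-\Omega(n)}.\qquad\square$$

### 6.2 Proof of Supporting Lemmas

**Lemma 6.1 (Concentration).** *Under Assumptions 2.3 and 2.4 and load at most $r$, $\mathbb P(\mathcal G)\ge1-\omega$.*

*Proof.* Since $ph\ge n/(1+r)$, the Chernoff bound gives $|\mathcal H^\star|\ge\tau$ except with probability $e^{-\xi^2n/(2+2r)}$. Let $H$ consist of the first $\tau$ members of $\mathcal H^\star$.

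Fix $j$ and condition on $\mathcal H^\star$ and $Y_j$. The number of conflicts of $j$ in $H$ is a sum of at most $\tau$ independent indicators. Its mean is at most $\zeta\tau$ if $Y_j$ is correct, and at least $\eta\tau$ otherwise. By Hoeffding's inequality, it deviates by $\xi\tau$ in the harmful direction with probability at most $e^{-2\xi^2\tau}$. A union bound over $j$ finishes the proof. □

The next lemma uses the standard Helly-type device of a minimal non-intersecting family. Its case $b=0$, $a\tau=1$ corresponds to the Bollobás–Erdős bound cited in the introduction.

**Lemma 6.2 (Common Member).** *Let $0<a\le1$ and $b\ge0$. Suppose that a nonempty family of $(a,b)$-explanations $(H,C)$ in $U$ has no member common to all its sets $C$. Then there is an integer $m\ge1$ such that*

$$\frac{|U|}\tau\ge T(a,b):=(m+1)\Big(\frac{1-a}m+Aa-Bmb\Big) \tag{4}$$

*for every admissible pair $(A,B)$, meaning that $B\ge0$ and $1/k\ge A-B(k-1)$ for $k=1,\dots,m$. In particular, if $b=0$ then $|U|\ge(1+\varphi(1-a))\tau$.*

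*Proof.* Take a minimal subfamily $(H_0,C_0),\dots,(H_m,C_m)$ with $\bigcap_iC_i=\emptyset$. Each $C_i$ is nonempty, so $m\ge1$. By minimality, for each $i$ some $v_i\notin C_i$ lies in all the other $C_j$. Let $k(u)$ be the number of sets $H_j$ that contain $u$. Since $H_j\subseteq C_j$, we have $k(u)\le m$.

Let $R_i$ be the members of $H_i$ that conflict with $v_i$. Since $v_i\notin C_i$, we have $|R_i|\ge a\tau$. For $j\ne i$ we have $v_i\in C_j$, so $|R_i\cap H_j|\le b\tau$. Define $g_i=(a\tau/|R_i|)\,\mathbb 1_{R_i}$. Then $0\le g_i\le1$, and

$$\sum_ug_i(u)=a\tau,\qquad\sum_ug_i(u)\,(k(u)-1)=\sum_{j\ne i}\sum_{u\in H_j}g_i(u)\le mb\tau.$$

Bound $1/k(u)$ below by $1/m$ with weight $1-g_i(u)$, and by $A-B(k(u)-1)$ with weight $g_i(u)$. This gives

$$\sum_{u\in H_i}\frac1{k(u)}\ge\frac{|H_i|-a\tau}{m}+Aa\tau-Bmb\tau .$$

Summed over $i$, the left side equals $|\bigcup_iH_i|\le|U|$. Since $|H_i|\ge\tau$, inequality (4) follows.

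For $b=0$, take $(A,B)=(1,\frac12)$. The right side of (4) becomes $1+ma+(1-a)/m\ge1+\varphi(1-a)$. □

**Lemma 6.3 (Enumeration).** *The sets kept by Algorithm 1 are exactly the candidates in $U$.*

*Proof.* Only candidates are kept. Conversely, let $C$ be a candidate. Start with $S=\emptyset$. While some $v\in C$ has at least $d$ conflicts in $U_S$, add $v$ to $S$.

Since $C$ is a clique, $C\subseteq U_S$ throughout. Each step removes at least $d$ members of $U\setminus C$ from $U_S$, so there are at most $(n-\tau)/d$ steps. At the end, each member of $C$ has fewer than $d$ conflicts in $U_S$. Each member of $U\setminus C$ has at least $d$ conflicts in $C\subseteq U_S$. Thus $C_S=C$. □

**Lemma 6.4 (Indistinguishability).** *A template with $M<1+r$ determines a deterministic oracle and an output law $P$ with the following property. For every plausible $C$, drawing $n$ independent outputs from $P$ is within total variation distance $e^{-\Omega(n)}$ of a mixture of valid scenarios. These scenarios have $p=1$, load at most $r$, and correct class $C$.*

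*Consequently, if $m+1$ plausible sets have empty intersection, every aggregator without a verifier has $\delta_\perp+(m+1)\delta_{\mathcal E}\ge1-e^{-\Omega(n)}$.*

*Proof.* An output is a pair consisting of a type and a point on a circle of length $1$. Outputs of types $t,t'$ agree when $\theta(t,t')>0$ and their points are within distance $\theta(t,t')/2$. Under $P$, the type is $t$ with probability $w_t/M$, and the point is uniform. A fixed output of type $t$ therefore agrees with a random output of type $t'$ with probability $\theta(t,t')$.

Fix a plausible $C$ and declare the outputs with types in $C$ correct. Partition the wrong outputs into semantic classes that are cliques, for instance singletons. If $c=1$, plausibility makes the correct class a clique too, so the oracle is complete.

Let $h=\lceil n/(1+r)\rceil$. Each draw is correct with probability at least $1/M$. By Hoeffding's inequality, at least $h$ draws are correct except with probability

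$$\vartheta=\exp\Big(-2n\Big(\frac1M-\frac1{1+r}\Big)^2\Big).$$

Condition on the set of correct indices, assumed to have size at least $h$. Call its first $h$ members honest and all other models Byzantine. The outputs remain independent, and the honest ones have law $P(\cdot\mid C)$. Assumption 2.3 holds with $p=1$, plausibility gives Assumption 2.4, and the load is $(n-h)/h\le r$. This proves the first claim.

For the second, the law of the aggregator's decision under independent sampling does not depend on $C$. Every answer lies outside one of the $m+1$ plausible sets. Hence $1\le(\delta_\perp+\vartheta)+(m+1)(\delta_{\mathcal E}+\vartheta)$. □
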